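# A (2+ε)-Approximation for Covering Integer Programs with Multiplicity Constraints in Almost Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer has to obtain given amounts of $R$ goods from packages, each available in a bounded number of copies, at minimum total cost. This deal splitting problem is the *covering integer program with multiplicity constraints (CIP)*. Shachnai, Shmueli and Sayegh gave an approximation scheme for it whose running time is $N^{O(R/\varepsilon)}$, where $N$ is the input length. When $R$ is part of the input, the best ratio achievable in polynomial time is about $\ln R$, unless P = NP.

We give a randomized $(2+\varepsilon)$-approximation algorithm whose running time, for any fixed $\varepsilon>0$, is $(\log^* R)^{O(R)}N^{O(1)}$. It violates no covering constraint and no multiplicity constraint. Thus a constant ratio is achievable in polynomial time for an almost logarithmic number of goods. For unit costs the running time improves to $2^{O(R)}N^{O(1)}$. We also obtain, for every $1\le t\le R$, a randomized algorithm with ratio $\ln(R/t)+O(\log\log(4R/t))$ and running time $(2+\log^* t)^{O(t)}N^{O(1)}$. Up to lower-order terms and the $\log^*$ factor, this is the classical trade-off between time and ratio for set cover.

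## 1 Introduction

Consider a reverse auction in which the buyer needs $b_j$ units of the $j$-th good, $1\le j\le R$. The $i$-th package on offer contains $a_{ij}\ge 0$ units of good $j$ and costs $c_i\ge 0$. At most $d_i$ copies of it can be bought. The cheapest way to fill the order is given by

$$
(CIP)\qquad \text{minimize } \sum_i c_ix_i \quad \text{subject to } \sum_i a_{ij}x_i\ge b_j \ \ (1\le j\le R),\quad x_i\in\{0,1,\dots,d_i\}.
$$

The data are rational and written in binary, and $N$ denotes their total length. We assume that the instance is feasible, and write $OPT$ for its optimal cost. In the terminology of Shachnai, Shmueli and Sayegh [SSS-04], this is *deal splitting with packages of bounded multiplicity*.

CIP contains set cover on $R$ elements, so [SSS-04] turned to instances with few goods. Their scheme enumerates the expensive packages of an optimal deal. Even for a ratio of 2, this takes $N^{\Theta(R)}$ steps. For set cover, in contrast, a small universe is easy: the problem is solved in $2^RN^{O(1)}$ steps, and approximated within $1+\ln(R/t)$ in $2^{O(t)}N^{O(1)}$ steps [CKW-09]. We ask how much of this survives when the amounts are arbitrary and the supply is bounded.

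The difficulty is in meeting the demands *exactly*. Dynamic programming can supply a $1-\delta$ fraction of each demand at cost at most $OPT$. With unbounded supply one simply buys such a deal twice. With bounded supply the second copies may not exist. The missing $\delta$ fraction is then a new instance at a smaller scale, which may again cost almost $OPT$, and this can repeat over many scales.

### 1.1 Our Results

Logarithms are to base 2, and $\log^* x$ is the number of times the logarithm must be applied to $x$ to get a value of at most 1. All our algorithms for CIP are randomized. They always return a solution that satisfies every constraint, and they achieve the stated ratio with probability at least $1/2$.

**A constant ratio:** For any $0<\varepsilon\le 1$, we give (in Section 2) a $(2+\varepsilon)$-approximation for CIP with running time
$$\big(2+\log^*(R/\varepsilon)\big)^{O(R/\varepsilon)}\cdot N^{O(1)} .$$
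The exponent of $N$ is an absolute constant. For fixed $\varepsilon$, the algorithm is polynomial whenever $R=O(\log N/\log\log^* N)$. For unit costs the running time is $2^{O(R/\varepsilon)}N^{O(1)}$, which is polynomial for fixed $\varepsilon$ and $R=O(\log N)$.

**Trading time for accuracy:** For any integer $1\le t\le R$, we obtain (in Section 3) the ratio $\ln(R/t)+O(\log\log(4R/t))$ in time $(2+\log^* t)^{O(t)}N^{O(1)}$. In particular, time $2^{O(R)}N^{O(1)}$ suffices for the ratio $O(\log\log\log^* R)$.

We do not know whether a constant ratio is possible for general costs in time $2^{O(R)}N^{O(1)}$, and we prove no lower bounds. Our results do not address the other models of [SSS-04], in which packages share a common stock or sellers submit price tables.

**Techniques:** Two almost feasible deals together fill the order, unless they overlap heavily. We therefore look for a distribution over almost feasible deals in which each package is used with probability less than $1/2$, and exponentially less if the package is expensive. If there is no cheap distribution of this kind, duality gives a random package that is worth betting on as a member of the optimal deal. A submartingale shows that, with probability $2^{-O(R/\varepsilon)}$, the lost bets cost hardly more than the won ones.

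Two samples from the distribution may still leave some goods short. We repair these by linear programming. This is cheap if we know, for each good, the rough price of the packages that supply it in the optimal deal. A tower-type scale with about $\log^* R$ values is accurate enough, so we guess these prices. The guesses become outdated as we buy packages, and a single purchase could outdate all $R$ of them. A greedy step ensures that only $O(R/\varepsilon)$ guesses are needed in total.

### 1.2 Related Work

**Polynomial time:** Dobson [D-82] analyzed the greedy algorithm for covering programs. Kolliopoulos and Young [KY-05] obtained the ratio $O(\log R)$ for CIP, using the knapsack-cover inequalities of Carr et al. [CF⁺00]. Chekuri and Quanrud [CQ-19] improved this to $\ln\Delta+\ln\ln\Delta+O(1)$, where $\Delta\le R$ is the maximum number of goods in a package. A ratio of $(1-\varepsilon)\ln R$ is NP-hard to achieve already for set cover [DS-14].

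**Few constraints:** The closest work is the scheme of [SSS-04] and its journal version [KS⁺11]. It achieves the better ratio $1+\varepsilon$, but its exponent grows linearly with $R$. The same is true of the schemes for the packing analogue, multidimensional knapsack, up to the recent one of Bringmann, Kulik and Węgrzycki [BKW-26]. For conditional lower bounds on such schemes see [KS-10], [DKM-24].

**Relaxed constraints:** If the constraints may be violated by a factor $1\pm\delta$, then divide-and-conquer dynamic programming runs in time $(\log N/\delta)^{O(R)}N^{O(1)}\le (R/\delta)^{O(R)}N^{O(1)}$; see [BKW-26] for the packing version. By doubling, this gives a 2-approximation in time $R^{O(R)}N^{O(1)}$ when the supply is unbounded. Brinkop et al. [BC⁺26] allow additive violations in general integer programs. Bamas, Li and Rohwedder [BLR-25] handle many packing constraints on a dynamic program, with larger violations. We need a single-exponential subroutine for relaxed covering, and prove one in the Appendix.

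**Ideas used from elsewhere:** The alternative between a spread distribution and a guessable core is familiar from work on sunflowers [AL⁺21]. Random branching that tolerates wrong choices was used for parameterized approximation by Kulik and Shachnai [KS-20]. We use the ellipsoid method with an approximate oracle as in [CV-02], and round basic solutions as in [LST-90]. Repairing violated constraints after sampling is the method of alteration (see, e.g., [CQ-19]). The Appendix combines Blackwell's steering of an error vector [Bl-56] with Beck's freezing of endangered constraints [Be-91].

## 2 CIP with Bounded Multiplicity

### 2.1 Preliminaries

Replace the $d_i$ copies of package $i$ by $O(\log d_i)$ bundles of $1,2,4,\dots$ copies and one bundle for the remainder. The subsets of these bundles give exactly the multiplicities $0,\dots,d_i$. We may thus assume that there is a set $I$ of $n$ *items*, each of which can be bought once. We buy all items of cost 0 in advance, and assume that this does not fill the order.

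For $S\subseteq I$ let $a_j(S)=\sum_{i\in S}a_{ij}$, and define $c(S)$ and other sums in the same way. Fix an optimal solution $O$. By trying polynomially many powers of 2, we may assume that we know a value $Z$ with $OPT\le Z\le 2\,OPT$. We delete the items that cost more than $Z$.

We use the following subroutine, whose proof is in the Appendix.

**Lemma 2.1** *Suppose we are given items with weights $w_i\ge0$, a system of $D$ covering constraints $a_j(S)\ge b_j$ with $b_j>0$, and $0<\delta\le 1/2$. A deterministic algorithm, running in time $(1/\delta)^{O(D)}$ times a polynomial in the input length, either correctly reports that the system is infeasible, or returns a set $B$ such that $a_j(B)\ge(1-\delta)b_j$ for all $j$ and $w(B)\le w(S)$ for every feasible set $S$.*

**Parameters:** Let
$$\delta=\frac1{\lceil 54/\varepsilon\rceil},\qquad \lambda=\frac{R}{\delta Z},\qquad \kappa_0=1,\quad \kappa_h=2^{\kappa_{h-1}}\ \ (h\ge1).$$
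The *class* of item $i$ is the least $h$ for which $\lambda c_i\le\kappa_h$. All classes lie in $\{0,\dots,L\}$, where $L=\log^*(R/\delta)$. We write $S^{\le h}$ and $S^{\ge h}$ for the items of $S$ of class at most $h$ and at least $h$, respectively.

For each item choose a rational $\gamma_i$, of length polynomial in $N$ and $R/\delta$, with $\lambda c_i\le\log\gamma_i\le\lambda c_i+1/n$. Set $\theta_i=1/(1+\gamma_i)$. Then

$$\theta_i<1/2\ \text{ for all } i,\qquad\text{and}\qquad \theta_i<1/\kappa_h\ \text{ if the class of $i$ is at least } h. \tag{1}$$

**The state:** The algorithm maintains a growing set $A$ of purchased items. The *residual demand* for good $j$ is $r_j=b_j-a_j(A)$, and $j$ is *open* if $r_j>0$. Since $O$ is feasible,

$$a_j(O\setminus A)\ \ge\ r_j+a_j(A\setminus O). \tag{2}$$

We call $j$ *safe* if $a_j(A\setminus O)\ge r_j$. A safe good remains safe as $A$ grows, and by (2) it satisfies $a_j(O\setminus A)\ge 2r_j$.

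The algorithm keeps a set $K$ of goods that it has been told are safe. A good is *active* if it is open and not in $K$. For active $j$ let $\hat a_{ij}=\min(1,a_{ij}/r_j)$. The *width* of item $i$ is $\omega(i)=\sum_{j\text{ active}}\hat a_{ij}$. These quantities always refer to the current $A$ and $K$.

Each active good $j$ will carry a *label* $h_j\in\{0,\dots,L\}$. A set $B\subseteq I\setminus A$ is *admissible* if $a_j(B)\ge r_j$ for every open $j\in K$, and every active $j$ satisfies

$$a_j(B)\ge(1-\delta)r_j,\qquad a_j(B^{\le h_j})\ge0.6\,r_j,\qquad a_j(B^{\ge h_j})\ge0.2\,r_j. \tag{3}$$

A distribution over admissible sets is *spread* if its marginals $x_i=\Pr[i\in B]$ satisfy $x_i\le\theta_i$ for all $i\notin A$.

### 2.2 Overview of the Algorithm

We first describe a single *run*, which may ask questions about $O$. The answers will later be guessed. The run starts with $A=K=\emptyset$ and repeats the following steps.

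(i) **Greedy purchases.** While some $i\notin A$ has $\omega(i)>\lambda c_i$, do the following.

- Charge each active good $j$ the amount $c_i\hat a_{ij}/\omega(i)$, and then add $i$ to $A$.
- For each good whose total charge has just reached a new multiple of $1/\lambda$, ask whether it is safe. If it is, add it to $K$.

(ii) **Labels.** Consider each active good $j$ that has no label, or whose residual demand is less than $0.95$ times what it was when $j$ was last labeled. Ask for the least $h$ such that $a_j((O\setminus A)^{\le h})\ge0.7\,r_j$, and set $h_j=h$. Such an $h$ exists by (2).

(iii) **Spreading.** Apply Lemma 2.2 below. It returns a vector $y\ge 0$ indexed by $I\setminus A$, and possibly a spread distribution.

(iv) **Rounding.** If a distribution was returned, draw $B_1$ and $B_2$ from it independently. Let $U=B_1\cup B_2$, and let $J$ be the set of active goods with $a_j(U)<r_j$. Find an optimal basic solution of the following program, whose variables are indexed by $I'=I\setminus(A\cup U)$.

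$$
(LP)\qquad\text{minimize }\sum_{i\in I'}c_iz_i\quad\text{subject to }\sum_{i\in (I')^{\le h_j}}\hat a_{ij}z_i\ge\delta\ \ (j\in J),\quad 0\le z_i\le1 .
$$

Record $A\cup U\cup\{i: z_i>0\}$ as a *candidate*. This step does not change $A$.

(v) **Betting.** If $y=0$, stop. Otherwise draw one item $i\notin A$ with probability proportional to $y_i/(\gamma_i-1/\gamma_i)$, and add it to $A$.

Every iteration but the last adds an item, so there are at most $n+1$ iterations. A run also stops if a call to Lemma 2.1 reports infeasibility, which can happen only after a wrong answer. As usual, we treat sampling from an explicit rational distribution as a polynomial-time operation.

### 2.3 Analysis

Until the proof of Theorem 2.7, we assume that all questions are answered correctly. We first show that each iteration yields either a cheap spread distribution or a favorable bet.

**Lemma 2.2** *In time $(1/\delta)^{O(R)}N^{O(1)}$ we can compute a vector $y\ge0$, and possibly a spread distribution with explicit support, such that at least one of the following holds.*

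*(a) A distribution is returned, and its marginals satisfy $\sum_i c_ix_i\le c(O\setminus A)+\delta Z$.*

*(b) $y(O\setminus A)>\sum_{i\notin A}\theta_iy_i$.*

**Proof:** Let $O'=O\setminus A$. Consider an active good $j$, and let $r^\circ_j\ge r_j$ be its residual demand when it was last labeled. At that time, the unbought items of $O$ of class at most $h_j$ supplied at least $0.7r_j^\circ$. By (2) and the minimality of $h_j$, those of class at least $h_j$ supplied more than $0.3r_j^\circ$. The items bought since then supply at most $0.05r_j^\circ$. Hence

$$a_j(O')\ge r_j,\qquad a_j(O'^{\le h_j})\ge0.65\,r_j,\qquad a_j(O'^{\ge h_j})\ge0.25\,r_j .$$

Also, $a_j(O')\ge2r_j$ for every open $j\in K$. These are at most $3R$ covering constraints, all known to the algorithm, and $O'$ satisfies them. A set that satisfies them up to a factor $1-\delta$ is admissible. Thus, for any weights $w\ge0$, Lemma 2.1 finds an admissible set $B$ with $w(B)\le w(O')$.

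For each $C\in\{\delta Z,2\delta Z,\dots,(1+\delta)Z\}$, run the ellipsoid method [GLS-88] on the system

$$y\ge0,\qquad c(B)+y(B)\ \ge\ C+\sum_{i\notin A}\theta_iy_i\quad\text{for all admissible }B. \tag{4}$$

At a query point $y\ge0$, find $B$ as above for the weights $w=c+y$. If $B$ violates (4), use its inequality as the cut. Otherwise stop and *accept* $y$. An accepted vector satisfies

$$y(O')-\sum_{i\notin A}\theta_iy_i\ \ge\ C-c(O'). \tag{5}$$

If no vector is accepted, then $y\ge 0$ and the polynomially many cuts form an infeasible system. By Farkas' lemma, there is a distribution over the corresponding sets $B$ with $x_i\le\theta_i$ for all $i$ and $\sum_ic_ix_i<C$. We find it by linear programming.

Regard $y=0$ as accepted for $C=0$. Let $C^*$ be the largest value for which a vector was accepted, and return this vector. If $C^*\le Z$, return also the distribution found for $C^*+\delta Z$. If $C^*>c(O')$, then (5) gives (b). Otherwise $C^*\le c(O')\le Z$, and (a) holds. ∎

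If (b) holds then $y\ne0$, so the run continues. Hence (a) holds in some iteration. We call the first such iteration *final*, and analyze the run only up to Step (iv) of that iteration.

**Lemma 2.3** *The candidate of the final iteration is feasible. Conditioned on the run before Step (iv), its cost is at most $c(A)+2c(O\setminus A)+21\delta Z$ with probability at least $\delta/4$.*

**Proof:** We first show that $z=10\delta x$, restricted to $I'$, is feasible for (LP). Clearly $z_i\le1$. Let $j\in J$. By (3), every admissible set $B$ satisfies $\sum_{i\in B^{\le h_j}}\hat a_{ij}\ge0.6$. Taking expectations,
$$\sum_{i\in(I\setminus A)^{\le h_j}}\hat a_{ij}x_i\ge0.6 .$$
Since $a_j(U)<r_j$ and $x_i<1/2$, the items of $U$ contribute less than $0.5$ to this sum. The items of $I'$ therefore contribute at least $0.1$, as required. So the optimum of (LP) is at most $10\delta\sum_ic_ix_i$.

The set $U$ completes the demand for every open good outside $J$. For $j\in J$, the set $B_1$ supplies at least $(1-\delta)r_j$, and the support of the optimal $z$ supplies at least $\delta r_j$ more. Thus the candidate is feasible.

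In a basic solution, the columns of the fractional variables are linearly independent, so they contain a nonsingular square submatrix. A nonzero term of its determinant assigns to each fractional item $i$ a distinct good $j\in J$ in whose constraint $i$ appears. The class of $i$ is then at most $h_j$. Hence rounding up adds at most $\sum_{j\in J}\kappa_{h_j}/\lambda$ to the cost.

It remains to bound $\Pr[j\in J]$ for an active good $j$. Condition on $B_1$. We may assume that $a_j(B_1)<r_j$, since otherwise $j\notin J$. If $j\in J$, then $a_j(B_2\setminus B_1)<\delta r_j$, and (3) applied to $B_2$ gives
$$a_j\big((B_1\cap B_2)^{\ge h_j}\big)>(0.2-\delta)r_j\ge0.15\,r_j .$$
By (1), the expectation of the left-hand side is at most $a_j(B_1)/\kappa_{h_j}<r_j/\kappa_{h_j}$. By Markov's inequality, $\Pr[j\in J]\le7/\kappa_{h_j}$. The expected cost of rounding up is therefore at most $7R/\lambda=7\delta Z$.

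Altogether, the expected cost of the items added to $A$ is at most
$$(2+10\delta)\sum_ic_ix_i+7\delta Z\ \le\ 2c(O\setminus A)+20\delta Z .$$
By Markov's inequality, this bound is exceeded by at most $\delta Z$ with probability at least $\delta/(2+21\delta)\ge\delta/4$. ∎

The next two lemmas bound the cost of the purchased items that are not in $O$.

**Lemma 2.4** *The items bought in Step (i) that are not in $O$ cost at most $4\delta Z$ in total.*

**Proof:** The charges made for item $i$ sum to $c_i$, and the charge to good $j$ is at most $\hat a_{ij}/\lambda\le1/\lambda$. It suffices to show that each good $j$ is charged at most $4/\lambda$ for items outside $O$.

Let $i_1,\dots,i_s$ be the items outside $O$ that are bought in Step (i) while $j$ is active and not yet safe. Just before $i_s$ is bought we have $a_j(\{i_1,\dots,i_{s-1}\})<r_j$. Residual demands only decrease, so the values $\hat a_{i_uj}$ for $u<s$, each taken at the time of purchase, sum to less than 1. Thus $j$ is charged less than $2/\lambda$ for $i_1,\dots,i_s$.

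Once $j$ is safe, it enters $K$ as soon as its total charge reaches the next multiple of $1/\lambda$. Until then it is charged at most $2/\lambda$ more. Summing over the goods gives $4R/\lambda=4\delta Z$. ∎

**Lemma 2.5** *Let $W$ be the set of items bought in Step (v) before the final iteration. With probability at least $2^{-R/\delta-2}$, we have $c(W\setminus O)\le c(W\cap O)+2\delta Z$.*

**Proof:** As $W$ grows, consider
$$Y=\prod_{i\in W\cap O}\gamma_i\ \Big/\prod_{i\in W\setminus O}\gamma_i .$$
Suppose that a bet draws item $i$ with probability $\pi_i$. The expected relative change in $Y$ is
$$\sum_{i\in O\setminus A}\pi_i(\gamma_i-1)-\sum_{i\notin O\cup A}\pi_i\Big(1-\frac1{\gamma_i}\Big)=\sum_{i\in O\setminus A}\pi_i\Big(\gamma_i-\frac1{\gamma_i}\Big)-\sum_{i\notin A}\pi_i\Big(1-\frac1{\gamma_i}\Big).$$
Recall that $\pi_i$ is proportional to $y_i/(\gamma_i-1/\gamma_i)$, and note that $(1-1/\gamma_i)/(\gamma_i-1/\gamma_i)=\theta_i$. The right-hand side is thus a positive multiple of $y(O\setminus A)-\sum_{i\notin A}\theta_iy_i$. This is positive, since (b) holds in every iteration before the final one.

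So $Y$ is a submartingale that starts at 1 and makes at most $n$ steps, and its last value has expectation at least 1. On the other hand, $Y\le2^{\lambda Z+1}=2^{R/\delta+1}$ always. Hence the last value is at least $1/2$ with probability at least $2^{-R/\delta-2}$. In that event, taking logarithms gives $\lambda c(W\setminus O)\le\lambda c(W\cap O)+2$. Finally, $2/\lambda\le2\delta Z$. ∎

The purpose of the greedy purchases is to keep the number of questions small.

**Lemma 2.6** *At any time, the number of questions asked so far is at most $R+21\lambda c(A)$.*

**Proof:** The charges sum to at most $c(A)$, so Step (i) asks at most $\lambda c(A)$ questions.

Let $A_1\subseteq A_2\subseteq\cdots$ be the purchased sets at the successive executions of Step (ii). For a good $j$ that is still active at execution $u+1$, define its relative drop $\rho_{uj}=1-r_j(A_{u+1})/r_j(A_u)$. This is at most $\sum_{i\in A_{u+1}\setminus A_u}\hat a_{ij}$, where $\hat a_{ij}$ is evaluated at execution $u$. At that moment Step (i) has just ended, so every unbought item satisfies $\omega(i)\le\lambda c_i$. Therefore
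$$\sum_j\rho_{uj}\le\lambda\,c(A_{u+1}\setminus A_u),$$
and all relative drops together sum to at most $\lambda c(A)$.

Between two consecutive labelings of $j$ we have $\prod_u(1-\rho_{uj})<0.95$, and hence $\sum_u\rho_{uj}>0.05$. So there are at most $20\lambda c(A)$ labelings in addition to the first labeling of each good. ∎

We can now put the pieces together.

**Theorem 2.7** *For any $0<\varepsilon\le1$, there is a randomized algorithm for CIP with $R$ covering constraints that runs in time $(2+\log^*(R/\varepsilon))^{O(R/\varepsilon)}N^{O(1)}$ and always returns a feasible solution. With probability at least $1/2$, its cost is at most $(2+\varepsilon)OPT$.*

**Proof:** Consider a run with correct answers, and suppose that the event of Lemma 2.5 occurs. By Lemma 2.4, in the final iteration we have $c(A\setminus O)\le c(A\cap O)+6\delta Z$. Hence
$$c(A)\le2c(A\cap O)+6\delta Z\le3Z .$$
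By Lemma 2.6, at most $64R/\delta$ questions have been asked. If the event of Lemma 2.3 occurs as well, then the candidate is feasible and costs at most
$$2c(A\cap O)+2c(O\setminus A)+27\delta Z\ \le\ (2+54\delta)OPT\ \le\ (2+\varepsilon)OPT .$$

The actual algorithm draws in advance a uniformly random string in $\{0,\dots,L\}^{64R/\delta}$. It reads its answers from this string, with 1 standing for "yes" and all other symbols for "no" in Step (i). It stops the run if the string is exhausted.

Fix the other random choices so that both events above occur under correct answers. With probability at least $(L+1)^{-64R/\delta}$ the string begins with these answers, and then the two runs coincide up to the final candidate. So a run succeeds with probability at least
$$\frac\delta4\cdot2^{-R/\delta-2}\cdot(L+1)^{-64R/\delta}.$$

Each run takes $(1/\delta)^{O(R)}N^{O(1)}$ steps, whatever the answers are. For each value of $Z$, we perform a number of independent runs equal to the inverse of this probability, rounded up. We return the cheapest feasible candidate, or the set of all items if there is none. Since $L\le\log^*(R/\varepsilon)+O(1)$, the time bound follows. ∎

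The $\log^*$ term comes only from the labels, and they are not needed when all items have the same cost.

**Corollary 2.8** *If $c_i=1$ for all $i$, the running time in Theorem 2.7 can be reduced to $2^{O(R/\varepsilon)}N^{O(1)}$.*

**Proof:** An optimal basic solution of the linear relaxation has at most $R$ fractional variables. If $OPT\ge R/\varepsilon$, rounding them up gives the ratio $1+\varepsilon$. Otherwise we may cap each $d_i$ at $R/\varepsilon$ and use single copies as items, instead of bundles. All items then belong to one class, which is the label of every good. Only the yes/no questions of Step (i) remain to be guessed. We run both procedures and return the better feasible solution. ∎

## 3 Trading Time for Accuracy

With less time available, we first satisfy all but $t$ of the goods by randomized rounding, along the lines of [KY-05] and [CQ-19]. We then apply Theorem 2.7 to the remaining goods.

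**Theorem 3.1** *For any integer $1\le t\le R$, there is a randomized algorithm for CIP that runs in time $(2+\log^*t)^{O(t)}N^{O(1)}$ and always returns a feasible solution. With probability at least $1/2$, its ratio is at most $\ln(R/t)+O(\log\log(4R/t))$.*

**Proof:** We work with items that can be bought once, and scale the costs to integers. Let $s=R/t$. Choose an integer $\alpha\ge2$ with $\alpha=\ln s+O(\log\log 4s)$ such that
$$\alpha e^{1-\alpha}\le\frac1{2(\alpha+1)s}.$$

For any $A\subseteq I$ and any good $j$ with $r_j=b_j-a_j(A)>0$, every feasible solution satisfies the knapsack-cover inequality [CF⁺00]
$$\sum_{i\notin A}\min(1,a_{ij}/r_j)\,x_i\ge1. \tag{6}$$
For a given budget, run the ellipsoid method over the vectors $x\in[0,1]^I$ within this budget. At a query point $x$, test (6) only for the set $A=\{i:x_i\ge1/\alpha\}$, and accept $x$ if it passes for all goods. If no point is accepted, the budget is below $OPT$. By binary search we get, in polynomial time, an accepted $x$ of cost at most $OPT$.

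Buy the set $A$ of this point, and buy each other item independently with probability $\alpha x_i$. The expected cost is at most $\alpha\,OPT$.

For an open good $j$, let $X$ be the sum of $\min(1,a_{ij}/r_j)$ over the randomly bought items. It is a sum of independent variables in $[0,1]$, and its mean is at least $\alpha$ by (6). Hence
$$\Pr[X<1]\le\alpha\,\mathbb E[\alpha^{-X}]\le\alpha e^{-(1-1/\alpha)\mathbb E X}\le\alpha e^{1-\alpha}.$$

By Markov's inequality, more than $t$ goods remain open with probability at most $1/(2(\alpha+1))$. The cost exceeds $(\alpha+1)OPT$ with probability at most $\alpha/(\alpha+1)$. So, with probability at least $1/(2(\alpha+1))$, neither happens.

If at most $t$ goods remain open, they define a CIP on the unbought items, whose optimum is at most $OPT$. Theorem 2.7 with $\varepsilon=1$ solves it at cost at most $3\,OPT$, with probability at least $1/2$. We repeat the whole procedure $O(\alpha)$ times and return the best solution, or the set of all items if none was found. The ratio is $\alpha+4$. ∎

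Taking $t=\lceil R/\log(2+\log^*R)\rceil$ gives the ratio $O(\log\log\log^*R)$, as $R\to\infty$, in time $2^{O(R)}N^{O(1)}$.

## References

[AL⁺21] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved Bounds for the Sunflower Lemma". *Annals of Mathematics* 194, 2021.

[BLR-25] E. Bamas, S. Li and L. Rohwedder, "Randomized Rounding over Dynamic Programs". arXiv:2511.03490.

[Be-91] J. Beck, "An Algorithmic Approach to the Lovász Local Lemma. I". *Random Structures and Algorithms* 2, 1991.

[Bl-56] D. Blackwell, "An Analog of the Minimax Theorem for Vector Payoffs". *Pacific J. of Mathematics* 6, 1956.

[BKW-26] K. Bringmann, A. Kulik and K. Węgrzycki, "Fine-Grained Complexity of Approximating Vector Knapsack: A Faster Algorithm and Equivalence with $k$-SUM in 2D". arXiv:2608.27600.

[BC⁺26] H. Brinkop, H. Chen, L. Chen, K. Jansen and G. Zhang, "Approximation Algorithms for Integer Programming with Resource Augmentation". arXiv:2512.24302.

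[CF⁺00] R. D. Carr, L. Fleischer, V. J. Leung and C. A. Phillips, "Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems". In *Proc. of SODA*, 2000.

[CV-02] R. D. Carr and S. Vempala, "Randomized Metarounding". *Random Structures and Algorithms* 20, 2002.

[CQ-19] C. Chekuri and K. Quanrud, "On Approximating (Sparse) Covering Integer Programs". In *Proc. of SODA*, 2019.

[CKW-09] M. Cygan, Ł. Kowalik and M. Wykurz, "Exponential-Time Approximation of Weighted Set Cover". *Information Processing Letters* 109, 2009.

[DS-14] I. Dinur and D. Steurer, "Analytical Approach to Parallel Repetition". In *Proc. of STOC*, 2014.

[D-82] G. Dobson, "Worst-Case Analysis of Greedy Heuristics for Integer Programming with Nonnegative Data". *Math. of Operations Research* 7, 1982.

[DKM-24] I. Doron-Arad, A. Kulik and P. Manurangsi, "Fine Grained Lower Bounds for Multidimensional Knapsack". arXiv:2407.10146.

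[GLS-88] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[KY-05] S. G. Kolliopoulos and N. E. Young, "Approximation Algorithms for Covering/Packing Integer Programs". *J. of Computer and System Sciences* 71, 2005.

[KS-10] A. Kulik and H. Shachnai, "There Is No EPTAS for Two-Dimensional Knapsack". *Information Processing Letters* 110, 2010.

[KS-20] A. Kulik and H. Shachnai, "Analysis of Two-Variable Recurrence Relations with Application to Parameterized Approximations". In *Proc. of FOCS*, 2020.

[KS⁺11] A. Kulik, H. Shachnai, O. Shmueli and R. Sayegh, "Approximation Schemes for Deal Splitting and Covering Integer Programs with Multiplicity Constraints". *Theoretical Computer Science* 412, 2011.

[LST-90] J. K. Lenstra, D. B. Shmoys and É. Tardos, "Approximation Algorithms for Scheduling Unrelated Parallel Machines". *Mathematical Programming* 46, 1990.

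[SSS-04] H. Shachnai, O. Shmueli and R. Sayegh, "Approximation Schemes for Deal Splitting and Covering Integer Programs with Multiplicity Constraints". In *Proc. of WAOA*, 2004.

## A Relaxed Covering in Single-Exponential Time

We now prove Lemma 2.1. The notation in this Appendix is independent of Section 2.

### A.1 Reduction to Paths

Let $G$ be an acyclic directed multigraph in which each edge $e$ has a weight $w(e)\ge0$ and a size $s(e)\in[0,1]^D$. Weights and sizes add up along paths, and empty paths are allowed. A *$k$-net* is a family of paths with the following property. For every path $P^*$ with $s(P^*)\in[0,1]^D$, the family contains a path $P$ with the same endpoints such that
$$w(P)\le w(P^*)\qquad\text{and}\qquad\|s(P)-s(P^*)\|_\infty\le1/k .$$
We write $|G|$ for the encoding length of the graph and its data.

**Lemma A.1** *For any integer $k\ge2^{13}$, a $k$-net can be computed in time $k^{O(D)}|G|^{O(1)}$.*

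**Proof of Lemma 2.1:** Arrange the items in series. Item $i$ can be skipped by an edge of weight 0 and size 0. It can be selected by an edge of weight $w_i$ and size 0, followed by $D$ pairs of parallel edges of weight 0. In the $j$-th pair, one edge has size 0, and the other has size $\frac12\min(1,a_{ij}/b_j)$ in coordinate $j$ only.

Any feasible set $S$ is selected by a source-sink path whose size lies in $[1/2,1]^D$. Indeed, in each coordinate we can count items of $S$ until the sum first reaches $1/2$. Conversely, a path of size at least $(1-\delta)/2$ in all coordinates selects a set $B$ with $a_j(B)\ge(1-\delta)b_j$ for all $j$.

Compute a $k$-net for $k=\max(2^{13},\lceil2/\delta\rceil)$, and return the set selected by its lightest source-sink path of the latter kind. If there is no such path, the system is infeasible. ∎

We start with the standard, slower, construction.

**Lemma A.2** *For any integer $k\ge2$, a $k$-net can be computed in time $(kD)^{O(D)}|G|^{O(1)}$.*

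**Proof:** Let $\nu\ge2$ be the number of vertices. Round all edge sizes up to multiples of $1/(4k\nu)$. This adds at most $1/(4k)$ to each coordinate of any path, and the nonzero coordinates now lie in $[1/(4k\nu),2\nu]$. Split this range into geometric intervals of ratio $1+\eta$, where $\eta=1/(10k\lceil\log\nu\rceil)$. Regard $\{0\}$ as one more interval.

Start with all paths of at most one edge, and perform $\lceil\log\nu\rceil$ rounds. In each round, concatenate all compatible pairs of stored paths. For each pair of endpoints and each $D$-tuple of intervals, keep a lightest path.

By induction, after $\ell$ rounds every path of at most $2^\ell$ edges has a stored counterpart of no larger weight, whose rounded coordinates are within a factor $(1+\eta)^\ell$ of its own. In the end this factor is at most $1+1/(5k)$, so we have a $k$-net. There are $(k\log\nu)^{O(D)}$ tuples, and $(\ln\nu)^m\le m^m\nu$ for every $m\ge1$. The time bound follows. ∎

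This proves Lemma A.1 when $k\ge D$. From now on we assume that $k<D$.

### A.2 Overview of the Scheme

We cut a path into $M$ pieces and approximate each piece recursively. If the errors of the pieces are steered against each other, they add up to about $\sqrt M$ times the error of one piece, rather than $M$ times. Each piece can then be approximated coarsely relative to its size, so the number of cases shrinks geometrically with the depth. The few coordinates whose error grows too much are approximated more finely from then on.

Let
$$p=k^4,\qquad M=k^6,\qquad q=10M,\qquad\mu_t=Dk^{1-t}.$$
Let $T$ be the least integer with $\mu_T\le1/2$. Then $\mu_T>1/(2k)$ and $k^T<2Dk^2$. In particular, $T=O(\log D)$ and $q^T=D^{O(1)}$.

**Views:** A *view* of level $t$ consists of a *scale* $\sigma\in\mathbb Q_{>0}^D$ and a list $H$ of nonnegative *test* vectors, which includes $\sigma/\mu_t$. The *mass* of a path $P$ in this view is $\langle\sigma,s(P)\rangle$.

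We say that $P$ *represents* $P^*$ if the two paths have the same endpoints, $w(P)\le w(P^*)$, and the difference $\Delta=s(P^*)-s(P)$ satisfies
$$\sigma_j|\Delta_j|\le1\ \text{ for all }j,\qquad\qquad|\langle h,\Delta\rangle|\le1\ \text{ for all }h\in H .$$
For each view we compute a family that contains a representative of every path of mass at most $\mu_t$. By the test $\sigma/\mu_t$, such a representative has mass at most $2\mu_t$.

The views form a tree. The root has level 0, scale $\sigma=(k,\dots,k)$ and the single test $\sigma/\mu_0$. Its family is the required $k$-net.

A view $(\sigma,H)$ of level $t<T$ has one child for each set $F\subseteq\{1,\dots,D\}$ and each vector $g\in\mathbb Z^D$ with $|F|\le M^2\mu_t$ and $\|g\|_1\le M^2\mu_t$. The child has scale $\sigma'_j=q\sigma_j$ for $j\in F$, and $\sigma'_j=p\sigma_j$ otherwise. Its tests are
$$\{qh:h\in H\}\ \cup\ \{\sigma'/\mu_{t+1},\ \ \sigma\circ g^+,\ \ \sigma\circ g^-\}.$$
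Here $\circ$ is the coordinate-wise product, and $g^+,g^-\ge0$ are the positive and negative parts of $g$.

Every view has $O(\log D)$ tests. Each test is bounded coordinate-wise by $M^2Dk(q/p)^T\sigma=D^{O(1)}\sigma$. So there is an integer $\Lambda=D^{O(1)}$ such that, in any view of level $t$, we have $\langle h,s(P)\rangle\le\Lambda$ for all tests $h$ and all paths $P$ of mass at most $2\mu_t$.

All scales are at most $kq^T=D^{O(1)}$. We subdivide every edge into $D^{O(1)}$ equal parts, so that each edge has mass at most $1/(4k)<\mu_t/2$ in every view. This does not affect paths between original vertices.

**Leaves:** At level $T$ it suffices to pass the tests. Indeed, both paths then have mass at most $2\mu_T\le1$, which implies $\sigma_j|\Delta_j|\le1$. Give each edge $e$ the size $(\langle h,s(e)\rangle/\Lambda)_{h\in H}$, delete the edges with a coordinate above 1, and compute a $\Lambda$-net by Lemma A.2. The dimension is $O(\log D)$, so this takes $2^{O(\log^2D)}|G|^{O(1)}$ steps.

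**Internal views:** Let $\mathcal C$ be the union of the families of all children. The *signature* of a path $P$ consists of its endpoints and the integers
$$\lfloor M^2\sigma_js_j(P)\rfloor\ \ (1\le j\le D),\qquad\lfloor M^2\langle h,s(P)\rangle\rfloor\ \ (h\in H).$$
Let $\mathcal L_0$ consist of the empty paths. For $i=1,\dots,M$, form all concatenations $PQ$ of mass at most $2\mu_t$ with $P\in\mathcal L_{i-1}$ and $Q\in\mathcal C$. Let $\mathcal L_i$ contain a lightest one for each signature. The family of the view is $\mathcal L_0\cup\dots\cup\mathcal L_M$.

### A.3 Analysis

**Lemma A.3** *The family computed for a view of level $t$ contains a representative of every path of mass at most $\mu_t$.*

**Proof:** We use induction from the leaves. Let $t<T$, $\mu=\mu_t>1/2$ and $\mu'=\mu/k$. Write $\xi(P)=\sigma\circ s(P)$. Let $P^*$ have mass at most $\mu$, and put $v=\xi(P^*)$, so that $\|v\|_1\le\mu$.

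We construct growing prefixes $P_i^*$ of $P^*$, and paths $P_i\in\mathcal L_i$ with the same endpoints and no larger weight. Both are empty for $i=0$. Let $E_i=\xi(P^*_i)-\xi(P_i)$. Call coordinate $j$ *frozen* once its error has exceeded $1/4$ in absolute value, and let $F_i$ be the set of coordinates frozen after step $i$. We maintain two invariants.

- **(I1)** $\|E_i\|_\infty\le1$, and $|E_{i,j}|>1/8$ for all $j\in F_i$.
- **(I2)** $|\langle h,s(P_i^*)-s(P_i)\rangle|\le i\,(1/q+1/M^2)$ for all $h\in H$.

Note that $M(1/q+1/M^2)\le1/8$.

Suppose that $i<M$ and $P_i^*\neq P^*$. Let $g$ be the vector $M^2\,v\circ E_i$, rounded toward zero. By (I1), we have $\|g\|_1\le M^2\mu$ and $|F_i|\le8\|E_i\|_1\le24\mu$. So $(F_i,g)$ indexes a child.

Let $Q^*$ be the longest subpath of $P^*$ that starts at the end of $P_i^*$ and has mass at most $\mu'$ in this child. Let $Q\in\mathcal C$ represent $Q^*$ in this child, and set $P^*_{i+1}=P_i^*Q^*$.

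Appending $Q^*$ and $Q$ changes the error in each test of $H$ by at most $1/q$. In particular, the test $\sigma/\mu$ shows that $P_iQ$ has mass at most $2\mu$. Let $P_{i+1}$ be the path kept in $\mathcal L_{i+1}$ for the signature of $P_iQ$. This changes each test value by at most $1/M^2$, which proves (I2).

We have $E_{i+1}=E_i+f+f'$, where $f=\xi(Q^*)-\xi(Q)$ and $f'=\xi(P_iQ)-\xi(P_{i+1})$. These vectors satisfy

$$\|f\|_\infty\le\frac1p,\qquad|f_j|\le\frac1q\ \ (j\in F_i),\qquad\|f\|_1\le\frac{3\mu'}p\le\mu,\qquad|\langle g,f\rangle|\le2,\qquad\|f'\|_\infty\le\frac1{M^2}.$$

The third bound holds because $Q^*$ and $Q$ have mass at most $\mu'$ and $2\mu'$ in the child. The fourth follows from the tests $\sigma\circ g^\pm$.

Thus a coordinate moves by at most $2/p$ in one step, and by at most $1/8$ in total after it is frozen. This proves (I1).

If $P_i^*=P^*$ for some $i\le M$, then $P_i$ represents $P^*$ and we are done. Suppose that this never happens. Consider the potential $\Phi_i=\sum_jv_jE_{i,j}^2$. Since $\|v\circ E_i-g/M^2\|_\infty\le1/M^2$ and $\mu>1/2$,
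$$|\langle v\circ E_i,f\rangle|\le\frac{2+\|f\|_1}{M^2}\le\frac{5\mu}{M^2},\qquad\qquad|\langle v\circ E_i,f'\rangle|\le\frac\mu{M^2}.$$
It follows that $\Phi_{i+1}-\Phi_i\le12\mu/M^2+4\mu/p^2$, and so $\Phi_M\le5\mu/k^2$. By (I1),
$$\sum_{j\in F_M}v_j\le64\,\Phi_M\le320\mu/k^2 .$$

Now add up the masses of the $M$ pieces $Q^*$, each measured in its own child. The sum is at most
$$p\mu+q\sum_{j\in F_M}v_j\le3201\,k^4\mu .$$
On the other hand, no piece could be extended, and each edge has mass at most $\mu'/2$. So the sum exceeds $M\mu'/2=k^5\mu/2$. This contradicts $k\ge2^{13}$. ∎

**Proof of Lemma A.1:** Correctness follows from Lemma A.3, so it remains to bound the running time. Let $V(x)$ be the number of vectors in $\mathbb Z^D$ of $\ell_1$-norm at most $xD$. For $0<z<1$ we have $V(x)\le z^{-xD}\big(\frac{1+z}{1-z}\big)^D$. Taking $z=x/(1+x)$ gives
$$V(x)\le\big((1+1/x)^x(1+2x)\big)^D .$$
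This is at most $(9x)^D$ for $x\ge1$, and at most $e^{3D\sqrt x}$ for $x\le1$.

A view of level $t$ has at most $V(k^{13-t})^2$ children. The product of these bounds over $t\le13$ is $k^{O(D)}$. Over $t>13$ it is $2^{O(D)}$, because the exponents decrease geometrically. Hence the tree has $k^{O(D)}$ views.

In an internal view, the number of signatures for each pair of endpoints is at most
$$V(2k^{13})\,(M^2\Lambda+1)^{O(\log D)}=k^{O(D)} .$$
So every family has size $k^{O(D)}|G|^{O(1)}$, and is computed from the families of the children within the same bound. ∎
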